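# On what the free-boundary of a stochastic, irreversible investment problem reveals about the underlying diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrari's integral equation computes the free-boundary $b$ of an infinite horizon, irreversible investment problem from the diffusion $X$ that drives it. We ask whether, conversely, $b$ determines $X$. Our diffusions are one-dimensional, with continuous coefficients and inaccessible endpoints. The discount rate and the smooth, strictly concave, strictly supermodular profit $\pi(x,c)$ are known.

If $|\pi_{cc}|$ is nondecreasing in $x$, then $b$ and the volatility determine the drift, and the boundaries for two discount rates determine both coefficients. This covers Cobb–Douglas profits and CES profits with elasticity of substitution above one. For CES profits with elasticity below one, identification can fail. When $\log X$ has constant volatility and Lipschitz drift, we prove that the drift is determined if and only if
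$$\int_0^1\frac{dx}{x\,(1+|\log (x/b(x))|^3)}=\infty .$$
When this integral converges, the drifts that produce $b$ are parametrized by the probability measures on a circle.

*AMS subject classifications.* Primary 60G40, 93E20; secondary 60J60, 45D05.

*Keywords.* Integral equation, free-boundary, irreversible investment, inverse problem, one-dimensional diffusion, CES profit, coupling.

## 1. Introduction

In this paper, we study how much can be learned about a one-dimensional diffusion $X$ from the solution of the irreversible investment problem
$$\sup_\nu \mathbb E\Big\{\int_0^\infty e^{-rt}\pi(X_t,c+\nu_t)\,dt-\int_0^\infty e^{-rt}d\nu_t\Big\},\tag{1.1}$$
where $\nu$ is nondecreasing. Building on [3, 18], Ferrari [7] showed that the optimal capacity tracks the running maximum of $b(X)$, and that the free-boundary $b$ solves
$$\psi(x)\int_x^{\overline x}\Big(\int_{\underline x}^z\pi_c(y,b(z))\psi(y)\,m(dy)\Big)\frac{s(dz)}{\psi^2(z)}=1.\tag{1.2}$$
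Here $s$ and $m$ are the scale and speed measures of $X$, and $\psi$ is the increasing solution of $\mathcal G u=ru$, with $\mathcal G$ the generator. A counterpart for Lévy processes is in [8].

An outside observer sees the levels of demand at which the firm expands, and these are points of the graph of $b$. The volatility can be read from the path of $X$. The drift that the manager believes in is hidden. Does the investment rule reveal it?

Equation (1.2) is well suited to this question. When the endpoints are inaccessible, its derivative is
$$\int_{\underline x}^x\big(\pi_c(y,b(x))-r\big)\,\psi(y)\,m(dy)=0,\tag{1.3}$$
which is linear in the measure $\psi\,m$. If $\pi$ is multiplicatively separable, one more differentiation gives $\psi\,m$ up to a constant. For the nonseparable profits that motivate [7], one gets instead a homogeneous Volterra equation with no initial condition, and it is not clear how many positive solutions it has.

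We obtain two kinds of results, for diffusions with continuous coefficients and inaccessible endpoints, and for profits satisfying Assumption 2.1. First, if $|\pi_{cc}(\cdot,c)|$ is nondecreasing up to a constant factor, then $b$ and the volatility always determine the drift, and two discount rates determine both coefficients (Theorem 3.3). Second, for a class of constant-returns profits with bounded $\pi_c$, and under a Lipschitz condition on the diffusion near $\underline x$, we give a necessary and sufficient integral test (Theorems 3.9 and 3.11). When the test fails, we describe all the drifts that produce $b$.

In the CES family, the two regimes are separated by elasticity of substitution one. Below that value, suppose that $\log X$ has constant volatility and a Lipschitz drift of order $-|\log X|^{\gamma}$ at low demand. Then the drift is identified exactly when $\gamma\le 1/3$.

Earlier work on inverse optimal stopping mostly starts from values. Ekström and Hobson [6] and Hobson and Klimmek [10] recover a diffusion from the values of a family of stopping problems. Alfonsi and Jourdain [1] do so for perpetual puts by way of a differential equation for exercise boundaries. Closest to our question is Klimmek [13], who allows a running reward that does not depend on the parameter, and recovers the diffusion from the values together with the indifference index. Kruse and Strack [15] start from a boundary, but take the diffusion as known and recover the reward. Newton and Vega Coso [17] identify both coefficients from exit data at two rates. Here only the boundary is observed, and the parameter $c$ may enter the running reward nonseparably.

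Special cases of (1.3) are familiar in other contexts. The separable case is the inversion of a truncated mean [14], and the translation invariant case is an integrated Cauchy equation [16]. For the Leontief profit, (1.3) becomes Schröder's equation for the percentile residual life function, whose solutions contain an arbitrary periodic function [9]. That periodic components can survive a weak enough smoothing goes back to de Bruijn's work on delay equations [5]. To our knowledge, neither the identification theorem for nonseparable profits nor the integral test has appeared before.

Section 2 sets up the inverse problem. Section 3 proves the general results, and Section 4 applies them to Cobb–Douglas and CES profits.

## 2. The inverse investment problem

Let $X$ solve $dX_t=\mu(X_t)dt+\sigma(X_t)dW_t$ on $\mathcal I=(\underline x,\overline x)$. We call $(\mu,\sigma)$ *admissible* if both functions are continuous, $\sigma>0$, and both endpoints are inaccessible. This includes geometric Brownian motion and the three-dimensional Bessel process. It excludes the CEV example of [7], which reaches zero.

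The densities of $s$ and $m$ satisfy $m'=2/(\sigma^2s')$. For an admissible pair, the positive increasing solution $\psi$ of $\mathcal Gu=ru$, $r>0$, is unique up to a factor. It tends to infinity at $\overline x$, and $\psi'/s'\to0$ at $\underline x$ (see [4], Chapter II). Put
$$f=\psi m',\qquad F(x)=\int_{\underline x}^xf(y)\,dy=\frac{\psi'(x)}{rs'(x)},\qquad \ell=\frac Ff .$$
Then $w=\psi'/\psi$ satisfies
$$w=\frac{2r\ell}{\sigma^2},\qquad \mu=\frac{r-\frac12\sigma^2(w'+w^2)}{w}.\tag{2.1}$$
Knowing $\ell$ is the same as knowing $f$ up to a factor. Together with $\sigma$, it determines $\mu$.

**Assumption 2.1.**

1. $\pi_c$ is nonnegative and continuous on $\mathcal I\times(0,\infty)$, and strictly increasing in $x$.
2. $\pi_{cc}$ is continuous and strictly negative. It is bounded on $(\underline x,x]\times[c_1,c_2]$ for all $x\in\mathcal I$ and $0<c_1<c_2$.
3. $\pi_c(x,\infty)<r<\pi_c(x,0+)$ for every $x$.

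This holds throughout the paper. As in [7], the free-boundary is $b(x)=\sup\{c>0:v(x,c)=1\}$, where
$$v(x,c)=\inf_\tau\mathbb E_x\Big\{\int_0^\tau e^{-rt}\pi_c(X_t,c)\,dt+e^{-r\tau}\Big\}.$$
The next lemma is the differentiated form of Theorem 3.11 of [7]. We include a proof because our hypotheses differ. In particular, we do not require $\pi_c(x,0+)=\infty$.

**Lemma 2.2.** *For each $x$, $b(x)$ is the unique zero of*
$$H(x,c)=\int_{\underline x}^x(\pi_c(y,c)-r)f(y)\,dy.$$
*Moreover, $b\in C^1$, $b'>0$ and $\pi_c(x,b(x))>r$.*

*Proof.* The function $H$ is $C^1$ and $H_c<0$. It is negative for large $c$ and, by monotone convergence, positive for small $c$. So it has a unique zero $\hat b(x)$, of class $C^1$. Strict monotonicity of $\pi_c$ in its first variable gives $\pi_c(x,\hat b(x))>r$, and hence $\hat b'>0$.

Fix $c$ and let $k=\pi_c(\cdot,c)-r$, so that $v(x,c)-1=\inf_\tau\mathbb E_x\int_0^\tau e^{-rt}k(X_t)dt$. For $x\le z$, put
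$$u_z(x)=\psi(x)\int_x^zH(y,c)\,\frac{s(dy)}{\psi^2(y)}.$$
This function solves $\mathcal Gu-ru=-k$ and vanishes at $z$. It is bounded, because $|H|$ is at most a multiple of $\psi'/s'$ on $(\underline x,z]$. Thus $u_z(x)$ is the payoff of stopping at the hitting time of $z$.

If $c>\hat b(x)$, this payoff is negative for $z$ slightly above $x$, so $v(x,c)<1$. If $c=\hat b(z)$, then $u_z\le0$ and $u_z'(z)=0$. Extended by zero, $u_z$ is bounded and $C^1$, and $\mathcal Gu_z-ru_z+k\ge0$ off $z$. Itô's formula gives $v(z,c)=1$. Hence $b=\hat b$. ∎

Let $\mathcal K(b)$ be the cone of positive continuous functions $\rho$, integrable at $\underline x$, such that
$$\int_{\underline x}^x(\pi_c(y,b(x))-r)\rho(y)\,dy=0,\qquad x\in\mathcal I.\tag{2.2}$$
We put tildes on the objects attached to a second admissible diffusion. By Lemma 2.2, that diffusion has free-boundary $b$ if and only if $\tilde f\in\mathcal K(b)$. Differentiating (2.2) gives
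$$(\pi_c(x,b(x))-r)\rho(x)=b'(x)\int_{\underline x}^x\gamma(x,y)\rho(y)\,dy,\qquad\gamma(x,y):=-\pi_{cc}(y,b(x)).\tag{2.3}$$

We say that *the drift is identified* if no admissible pair $(\tilde\mu,\sigma)$ with $\tilde\mu\ne\mu$ has free-boundary $b$. By (2.1), this is so whenever $\mathcal K(b)$ is a single ray.

**Remark 2.3.** One boundary never determines both coefficients. Multiply $\sigma$ by a positive $C^1$ function that equals one outside a compact set. Keep $\ell$ fixed, and define the drift by (2.1). The new pair is admissible and has the same $\ell$, so it has the same free-boundary for every profit.

## 3. The integral equation and the identification of the drift

### 3.1. Monotone curvature

We measure how far the kernel in (2.3) is from being nondecreasing in $y$ by
$$A(z)=\sup\{\gamma(x,y)/\gamma(x,y'):\ y\le y'\le z\le x\}.$$

**Lemma 3.1.** *Let $\rho\in\mathcal K(b)$, and let $h\ge0$ be such that $h\rho$ is a linear combination of elements of $\mathcal K(b)$. Suppose that $A(z)<\infty$ and that, for some $\varepsilon>0$,*
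$$\int_y^z(h-\varepsilon)\rho\ge0\qquad\text{for all }y<z.$$
*Then $h\ge\varepsilon/A(z)$ on $[z,\overline x)$.*

*Proof.* Both $\rho$ and $h\rho$ satisfy (2.3), so
$$\int_{\underline x}^x(h(y)-h(x))\gamma(x,y)\rho(y)\,dy=0.\tag{3.1}$$
For $y\le z\le x$, let $\gamma^*(y)=\sup_{y'\le y}\gamma(x,y')$. This function is bounded and nondecreasing, so the hypothesis gives $\int_{\underline x}^z(h-\varepsilon)\gamma^*\rho\ge0$. Since $\gamma(x,\cdot)\le\gamma^*\le A(z)\gamma(x,\cdot)$, it follows that
$$\int_{\underline x}^z\big(h-\varepsilon/A(z)\big)\gamma(x,\cdot)\rho\ge0.$$
Now let $x$ minimize $h$ on an interval $[z,z']$. The integrand in (3.1) is nonnegative on $[z,x]$, and therefore
$$0\ge\big(\varepsilon/A(z)-h(x)\big)\int_{\underline x}^z\gamma(x,\cdot)\rho.$$
Hence $h(x)\ge\varepsilon/A(z)$. ∎

**Proposition 3.2.** *Suppose that for each $\rho\in\mathcal K(b)$ there are $\delta>0$ and intervals $[a_n,z_n]$, with $z_n\to\underline x$, such that $A$ is bounded on their union and*
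$$\int_{a_n}^{z_n}\rho\ge\delta\int_{\underline x}^{z_n}\rho.$$
*Then $\mathcal K(b)$ is a ray.*

*Proof.* Suppose that $\rho_1,\rho_2\in\mathcal K(b)$ are not proportional, and let $\rho=\rho_1+\rho_2$. Let $h$ be an affine function of $\rho_1/\rho$ with $\inf h=0$ and $\sup h=1$. After passing to a subsequence and, if necessary, replacing $h$ by $1-h$, we have $\int_{a_n}^{z_n}h\rho\ge\frac\delta2\int_{\underline x}^{z_n}\rho$.

We argue as in Riesz's rising sun lemma. The function
$$z\mapsto\int_{\underline x}^z\big(h\mathbf 1_{[a_n,z_n]}-\delta/4\big)\rho$$
is negative on $(\underline x,a_n]$ and positive at $z_n$. It therefore attains its maximum over $(\underline x,z_n]$ at some $z\in(a_n,z_n]$. At this point, Lemma 3.1 applies with $\varepsilon=\delta/4$. So $h$ is bounded below on $[z_n,\overline x)$ by a positive constant that does not depend on $n$. This contradicts $\inf h=0$. ∎

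**Theorem 3.3.** *Suppose that there is a constant $A_0$ such that*
$$|\pi_{cc}(y,c)|\le A_0|\pi_{cc}(y',c)|\qquad\text{for all }y\le y',\ c>0.\tag{3.2}$$
*Then the drift of every admissible diffusion is identified. Moreover, if Assumption 2.1 holds for two rates $r_1\ne r_2$, then the two free-boundaries determine both $\mu$ and $\sigma$ among admissible pairs.*

*Proof.* We have $A\le A_0$. Given $\rho$ and $z_n\to\underline x$, choose $a_n$ so that the mass condition of Proposition 3.2 holds with $\delta=1/2$. Then $\mathcal K(b)$ is a ray, which proves the first claim.

With two rates, $f_1$ and $f_2$ are therefore known up to factors. Their ratio is proportional to $\psi_2/\psi_1$, so (2.1) gives
$$\sigma^2\,\big(\log(f_2/f_1)\big)'=2(r_2\ell_2-r_1\ell_1).$$
The derivative on the left never vanishes, because
$$\frac{\psi_2'\psi_1-\psi_1'\psi_2}{s'}(x)=(r_2-r_1)\int_{\underline x}^x\psi_1\psi_2\,dm.$$
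This determines $\sigma$, and (2.1) then determines $\mu$. ∎

### 3.2. Bounded marginal profit

Under constant returns to scale, the marginal profit depends only on the ratio of demand to capacity. If it is also bounded, (3.2) fails. We take the logarithm of demand as the state variable, and make two assumptions for the rest of this section.

**Assumption 3.4.** $\mathcal I=\mathbb R$ and $\pi_c(x,c)=\kappa+\kappa'G(x-\log c)$, with $0\le\kappa<r<\kappa+\kappa'$. Here $G$ is the distribution function of a random variable $\xi$ with $\mathbb E\xi^2<\infty$. Its density $g$ is positive, unimodal and $C^1$, and $|g'|\le Lg$ for some constant $L$.

**Assumption 3.5.** On some half-line $(-\infty,x_0]$, $\sigma$ is bounded and $\ell$ is Lipschitz with constant $K$.

Lemma 4.2 will verify Assumption 3.5 for constant $\sigma$ and Lipschitz $\mu$. It is imposed only on the given diffusion, not on its competitors. Below, $C$ denotes positive constants that may change from line to line, and $\asymp$ denotes comparability up to such constants.

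Put
$$\beta=\log b,\qquad D(x)=x-\beta(x),\qquad p=\frac{r-\kappa}{\kappa'},\qquad q=1-p,$$
$$T(x,t)=\min\{x,\beta(x)+t\},\qquad Pu(x)=\mathbb E\,u(T(x,\xi)).$$
By Lemma 2.2, $G(D)>p$ and $T(\cdot,t)$ is strictly increasing. Equation (2.3) becomes
$$(G(D(x))-p)\rho(x)=\beta'(x)\int_{-\infty}^xg(y-\beta(x))\rho(y)\,dy.\tag{3.3}$$
If $t_0$ is a mode of $g$, then
$$A(z)\le\exp\{L(D(z)-t_0)^+\}.\tag{3.4}$$

By an *eigenfunction* we mean a measurable $u$, bounded on left half-lines, with $Pu=qu$. Equivalently,
$$(G(D(x))-p)\,u(x)=\int_{-\infty}^xg(y-\beta(x))u(y)\,dy.\tag{3.5}$$

**Lemma 3.6.**

*(i) The primitives $U(x)=\int_{-\infty}^x\rho$ of the elements of $\mathcal K(b)$ are exactly the positive nondecreasing eigenfunctions that vanish at $-\infty$. In particular, $PF=qF$.*

*(ii) Let $u$ be continuous and bounded on left half-lines. If $u\ge0$ on $(-\infty,x_1]$ and $Pu\le qu$ on $[x_1,x_2]$, then $u\ge0$ on $[x_1,x_2]$.*

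*Proof.* (i) By Fubini's theorem, $\int_{-\infty}^xG(y-\beta(x))\rho(y)dy=U(x)-PU(x)$. So (2.2) is equivalent to $PU=qU$. Conversely, let $U$ be an eigenfunction as in the statement. By (3.5), it is continuous, and then $C^1$. Its derivative is nonnegative and solves (2.2), so it is positive by (3.3).

(ii) Suppose that $u/F$ has a negative minimum $-a$ on $[x_1,x_2]$, attained at $x$. Since $T(x,\xi)\le x_1$ with positive probability, $Pu(x)>-aPF(x)=qu(x)$. This is a contradiction. ∎

For $\theta\in(0,1]$, write $x_\theta=F^{-1}(\theta F(x))$. Since $(\log F)'=1/\ell$, Assumption 3.5 gives
$$\Big|\log\frac{\ell(x)}{\ell(y)}\Big|\le K\log\frac{F(x)}{F(y)},\qquad y\le x\le x_0.\tag{3.6}$$
In particular, on $[x_{q^2},x]$ we have $\ell\asymp\ell(x)$ and $f\asymp F(x)/\ell(x)$.

**Lemma 3.7.** *We have $1+|D|\asymp1+\ell$ on $(-\infty,x_0]$. If $\ell(x)\to\infty$ as $x\to-\infty$, there are $\delta>0$ and $x_*\le x_0$ such that the following hold for $x\le x_*$.*

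*(a) $\delta\ell(x)\ge1$, $\ G(D(x))-p\ge q/2$, and $\mathbb P(|\xi|>\delta\ell(x))\le C\ell(x)^{-2}\le q/2$.*

*(b) If $|t|\le\delta\ell(x)$, then*
$$T(x,t)=\beta(x)+t\in[x_{q^2},x_{q^{1/4}}],\qquad\int_{T(x,t)}^x\ell^{-3}\asymp\ell(x)^{-2}.$$

*(c) $P(F^2)\le q^2F^2(1+C\ell^{-2})$ and $P\sqrt F\ge q^{3/4}\sqrt F$.*

A step from $x$ to $T(x,t)$ with $|t|\le\delta\ell(x)$ will be called *regular*.

*Proof.* For fixed $\theta<\theta'\le1$, (3.6) gives
$$x_{\theta'}-x_\theta=\int_\theta^{\theta'}\ell(x_t)\,\frac{dt}t\asymp\ell(x).\tag{3.7}$$
Choose $M$ so that $q^{3/2}+\mathbb P(\xi>M)<q<q^{1/2}\,\mathbb P(\xi\ge-M)$. Then $PF=qF$ forces
$$x_{q^{3/2}}-M\le\beta(x)\le x_{q^{1/2}}+M.$$
With (3.7), this proves the first claim, and also (b). Part (a) follows from $D\to\infty$ and Chebyshev's inequality.

For (c), note that
$$|F(T(x,t))-F(\beta(x))|\le CF(x)|t|/\ell(x)\qquad\text{for all }t.$$
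For regular steps, this follows from the bound on $f$. For the other steps, it holds because both terms lie in $[0,F(x)]$. Thus $F(T(x,\xi))/F(x)$ has mean $q$ and variance at most $C\ell(x)^{-2}$. This gives the first inequality in (c). It also gives $P\sqrt F/\sqrt F\to q^{1/2}$, and hence the second. ∎

So a step of the chain with kernel $P$ adds $\log q$ to $\log F$, up to an error with variance of order at most $D^{-2}$. An interval of length $dx$ takes about $dx/D$ steps to cross. This suggests that the decisive quantity is
$$\mathcal J=\int_{-\infty}^0\frac{dx}{1+|D(x)|^3}.$$
We first need a Harnack inequality.

**Lemma 3.8.** *Suppose that $\ell\to\infty$ at $-\infty$. Let $u$ be a continuous eigenfunction such that, for some $\varepsilon>0$, $u(x')\ge\varepsilon u(x)\ge0$ whenever $x\le x'\le x_*$. Then*
$$\frac{u(z)}{F(z)}\le\frac C\varepsilon\,\frac{u(x)}{F(x)},\qquad z\le x\le x_*.$$
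*In particular, the primitive $U$ of any element of $\mathcal K(b)$ is bounded by a multiple of $F$ on $(-\infty,x_*]$.*

*Proof.* We work on $(-\infty,x_*]$. Let $a=F(z)$ and $\varphi=F+\sqrt{aF}-2a$. By Lemma 3.7(c),
$$P\varphi-q\varphi\ge(q^{3/4}-q)\sqrt{aF}-2(1-q)a.$$
This is nonnegative where $F\ge Ma$, for a constant $M\ge4$ that depends only on $q$.

On $\{F\le Ma\}$ we have $\varphi\le2Ma$, and $\varphi\le0$ to the left of $z$. Hence $u\ge\varepsilon u(z)\varphi/(2Ma)$ on $\{F\le Ma\}$. By Lemma 3.6(ii), this inequality holds on all of $(-\infty,x_*]$. If $F(x)\ge4a$, then $\varphi(x)\ge F(x)$ and the claim follows. If $F(x)<4a$, it follows directly from $u(x)\ge\varepsilon u(z)$. ∎

**Theorem 3.9.** *Under Assumptions 3.4 and 3.5, if $\mathcal J=\infty$, then $\mathcal K(b)$ is a ray and the drift is identified.*

*Proof.* Suppose first that $\ell(z_n)$ is bounded along a sequence $z_n\to-\infty$. Choose $M$ with $G(-M)\le p/2$, and let $a_n=\beta(z_n)-M$. For $\rho\in\mathcal K(b)$, equation (2.2) gives
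$$\int_{a_n}^{z_n}\rho\ge\frac p2\int_{-\infty}^{z_n}\rho.$$
By Lemma 3.7, the intervals $[a_n,z_n]$ have bounded length. Since $\ell$ is Lipschitz, $\ell$ and $D$ are bounded on their union. By (3.4), Proposition 3.2 applies.

Suppose from now on that $\ell\to\infty$. By Lemma 3.7, $\int_{-\infty}^{x_*}\ell^{-3}=\infty$. Let $U$ be the primitive of an element of $\mathcal K(b)$, and put
$$u=U-\Big(\inf_{(-\infty,x_*]}\frac UF\Big)F.$$
By Lemma 3.8, $u/F$ is bounded on $(-\infty,x_*]$, and its infimum there is zero. We claim that
$$u(x')\ge\tfrac12e^{-2L}u(x),\qquad x\le x'\le x_*.\tag{3.8}$$
Given (3.8), Lemma 3.8 shows that $u/F\to0$ at $-\infty$. Applying Lemma 3.6(ii) to $u$ and to $\varepsilon F-u$, for every $\varepsilon>0$, then gives $u=0$. So it remains to prove (3.8).

*Step 1: a coupling.* Let $\omega=2\min_{[-1,1]}g\in(0,1)$. Construct a pair $(\xi,\xi')$, with both marginal densities equal to $g$, as follows. With probability $\omega$, the pair is uniform on $[-1,1]^2$. Otherwise, $\xi=\xi'$.

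Define a Markov chain by $(Z_0,Z_0')=(x,x')$ and
$$Z_{n+1}=T(Z_n,\xi_{n+1}),\qquad Z'_{n+1}=T(Z'_n,\xi'_{n+1}).$$
Under the measure $\mathbb Q$, the conditional law of $(\xi_{n+1},\xi'_{n+1})$ given the past is the law just constructed, weighted by $F(Z_{n+1})/(qF(Z_n))$. This weight has mean one and is at most $1/q$. It is at least $q$ when the step of $Z$ is regular.

For every eigenfunction $V$, both $V(Z_n)/F(Z_n)$ and $V(Z'_n)/F(Z_n)$ are $\mathbb Q$-martingales. Put
$$\tau=\inf\{n:\beta(Z_n')-\beta(Z_n)\le2\}.$$
Since $|\xi-\xi'|\le2$, we have $Z_n\le Z_n'$ for all $n\le\tau$.

*Step 2: $\sum_n\ell(Z_n)^{-2}=\infty$, $\mathbb Q$-a.s.* Each step of $Z$ is regular with conditional probability at least $1/2$, so $Z_n\to-\infty$. The conditional probability of an irregular step is at most $C\ell(Z_n)^{-2}$. On the event that the series converges, Lévy's conditional Borel–Cantelli lemma shows that only finitely many steps are irregular. Lemma 3.7(b) would then give $\int_{-\infty}^{x_*}\ell^{-3}<\infty$. So this event is null.

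*Step 3: $\tau<\infty$, $\mathbb Q$-a.s.* Consider the martingale
$$R_n=F(Z'_{n\wedge\tau})/F(Z_{n\wedge\tau})\ge1.$$
It is bounded in $L^1$, so $\sum_n(R_{n+1}-R_n)^2<\infty$ a.s. by Austin's theorem [2].

Let $n<\tau$. On the uniform branch of the coupling, fix $\xi'_{n+1}$. As a function of $t=\xi_{n+1}\in[-1,1]$, the variable $R_{n+1}$ has derivative
$$-\frac{R_{n+1}}{\ell(\beta(Z_n)+t)}\le-\frac1{C\ell(Z_n)}.$$
So $|R_{n+1}-R_n|\ge1/(2C\ell(Z_n))$ on at least half of $[-1,1]$. This event therefore has conditional $\mathbb Q$-probability at least $q\omega/2$, and
$$\mathbb E^{\mathbb Q}\{(R_{n+1}-R_n)^2\wedge1\mid\mathcal F_n\}\ge C^{-1}\ell(Z_n)^{-2}\qquad\text{on }\{n<\tau\}.$$
By Step 2 and Lévy's lemma, the sum of squared increments is infinite a.s. on $\{\tau=\infty\}$. So this event is null.

*Step 4.* At time $\tau$, we have $Z_\tau\le Z'_\tau$ and $0\le\beta(Z'_\tau)-\beta(Z_\tau)\le2$. Write (3.5) at both points, and use $|g'|\le Lg$ and $q/2\le G(D)-p\le q$. This gives $u(Z'_\tau)\ge\frac12e^{-2L}u(Z_\tau)$. The martingale $u(Z'_n)/F(Z_n)$ is nonnegative, and $u(Z_n)/F(Z_n)$ is bounded. Hence
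$$\frac{u(x')}{F(x)}\ge\mathbb E^{\mathbb Q}\frac{u(Z'_\tau)}{F(Z_\tau)}\ge\tfrac12e^{-2L}\,\mathbb E^{\mathbb Q}\frac{u(Z_\tau)}{F(Z_\tau)}=\tfrac12e^{-2L}\frac{u(x)}{F(x)}.$$
This is (3.8). ∎

Suppose now that $\mathcal J<\infty$. By Lemma 3.7, $S(x)=\int_{-\infty}^x\ell^{-3}$ is finite. Since $\ell$ is Lipschitz, $\ell\to\infty$ at $-\infty$.

Use a single i.i.d. sequence $(\xi_n)$, with density $g$, for all starting points:
$$Z_0^x=x,\qquad Z^x_{n+1}=T(Z^x_n,\xi_{n+1}),\qquad N^x_n=q^{-n}F(Z^x_n),\qquad N^x=\liminf_nN_n^x.$$
Each $(N_n^x)$ is a positive martingale, and $x\mapsto N^x$ is nondecreasing.

**Lemma 3.10.** *Suppose that $\mathcal J<\infty$. After decreasing $x_*$, the following hold.*

*(i) For $x\le x_*$, $N_n^x\to N^x$ in $L^2$, and $N^x/F(x)$ has mean one and variance at most $CS(x)$.*

*(ii) Almost surely, $x\mapsto N^x$ takes each positive value at most once on $(-\infty,x_*]$.*

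*Proof.* (i) Let $V=F^2(1+\Lambda S)$, with $\Lambda>0$. By Lemma 3.7, there are constants $C_1,C_2$ such that
$$PV\le q^2F^2\big[(1+\Lambda S)(1+C_1\ell^{-2})-\Lambda C_2^{-1}\ell^{-2}\big].$$
Take $\Lambda=2C_1C_2$, and decrease $x_*$ so that $\Lambda S(x_*)\le1$. Then $PV\le q^2V$ on $(-\infty,x_*]$. Hence $\mathbb E(N_n^x)^2\le V(x)$, which proves (i).

(ii) Define
$$J(z,t)=\frac{\beta'(z)f(\beta(z)+t)}{qf(z)}\quad\text{if }t<D(z),\qquad J(z,t)=\frac1q\quad\text{otherwise}.$$
Then $qJ(z,t)f(z)$ is the a.e. derivative of $z\mapsto F(T(z,t))$, and $\mathbb EJ(z,\xi)=1$ by (3.3). We show that
$$\mathbb E\sqrt{J(z,\xi)}\ge1-C\ell(z)^{-2},\qquad z\le x_*.\tag{3.9}$$

Since $f\asymp f(z)$ on $[z_{q^2},z]$, the identity $\mathbb EJ=1$ gives $J(z,0)\le C$. It follows that $J(z,t)\le C$ for all $t\ge-\delta\ell(z)$. Since $|(\log f)'|\le(1+K)/\ell$, regular steps satisfy
$$\big|\sqrt{J(z,t)}-\sqrt{J(z,0)}\big|\le C|t|/\ell(z).$$
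Unimodality and $\mathbb E\xi^2<\infty$ give $g(t)=O(|t|^{-3})$. Therefore
$$\mathbb E\{J(z,\xi);\ \xi<-\delta\ell(z)\}\le C\,\frac{F(\beta(z))}{f(\beta(z))}\sup_{t\le-\delta\ell(z)}g(t)\le C\ell(z)^{-2}.$$
These bounds and Lemma 3.7(a) show that $\operatorname{Var}\sqrt{J(z,\xi)}\le C\ell(z)^{-2}$. This implies (3.9).

Fix $x<x'\le x_*$, and let
$$\alpha_{n+1}=\frac{N^{x'}_{n+1}-N^x_{n+1}}{N^{x'}_n-N^x_n}>0.$$
This ratio is the average of $J(\cdot,\xi_{n+1})$ over $I_n=[Z_n^x,Z_n^{x'}]$, with weight $f$. So it has conditional mean one. By concavity and (3.9),
$$\mathbb E\{(1-\sqrt{\alpha_{n+1}})^2\mid\mathcal F_n\}=2\,\mathbb E\{1-\sqrt{\alpha_{n+1}}\mid\mathcal F_n\}\le C\max_{I_n}\ell^{-2}.\tag{3.10}$$
Lemma 3.7 gives $S-PS\ge C^{-1}\ell^{-2}$, and hence $\sum_n\ell(Z_n^x)^{-2}<\infty$ a.s. On $\{N^x>0\}$, the ratios $F(Z_n^{x'})/F(Z_n^x)$ are bounded. By (3.6), the right-hand side of (3.10) is therefore summable on this event.

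We conclude as in Kakutani's theorem [11]. Almost surely on $\{N^x>0\}$, both $\sum(1-\sqrt{\alpha_n})$ and $\sum(1-\sqrt{\alpha_n})^2$ converge. So $\prod\alpha_n>0$, that is, $N^{x'}>N^x$. Applying this to all rational pairs proves (ii). ∎

Let $\mathcal P$ be the cone of nondecreasing, right-continuous functions $\Phi:(0,\infty)\to(0,\infty)$ such that $\Phi(qt)=q\Phi(t)$. Such a function is determined by the measure $d\Phi$ on $(q,1]$, which can be any nonzero finite measure. So the rays of $\mathcal P$ correspond to the probability measures on the circle $(0,\infty)/q^{\mathbb Z}$.

**Theorem 3.11.** *Let Assumptions 3.4 and 3.5 hold, and suppose that $\mathcal J<\infty$. For every admissible pair $(\tilde\mu,\sigma)$ with free-boundary $b$, there is $\Phi\in\mathcal P$ such that*
$$\lim_{n\to\infty}q^{-n}\tilde F\big(F^{-1}(q^nt)\big)=\Phi(t)\tag{3.11}$$
*at all continuity points of $\Phi$. This defines a bijection from the set of such drifts $\tilde\mu$ onto the rays of $\mathcal P$. In particular, the drift is not identified.*

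*Proof.* *Step 1: each $\Phi$ gives an element of $\mathcal K(b)$.* Set $\Phi(0)=0$ and
$$U_\Phi(x)=\mathbb E\,\Phi(N^x).$$
Since $\Phi(t)\asymp t$, this function is finite and nondecreasing, and $U_\Phi\asymp F$ on $(-\infty,x_*]$. The Markov property gives $PU_\Phi(x)=\mathbb E\Phi(qN^x)=qU_\Phi(x)$. So $U_\Phi'\in\mathcal K(b)$ by Lemma 3.6(i).

Let $y_n=F^{-1}(q^nt)$. By Lemma 3.10(i),
$$q^{-n}U_\Phi(y_n)=\mathbb E\,\Phi\big(tN^{y_n}/F(y_n)\big)\to\Phi(t)$$
at continuity points. So $U_\Phi$ satisfies (3.11), and the map $\Phi\mapsto U_\Phi$ is injective.

*Step 2: there are no other elements.* Let $U$ be the primitive of an element of $\mathcal K(b)$, and put
$$\Phi_n(t)=q^{-n}U(F^{-1}(q^nt)),\qquad0<t\le q^{-n}F(x_*).$$
These functions are nondecreasing, and Lemma 3.8 bounds them by a fixed multiple of $t$. By Helly's theorem, a subsequence converges to a right-continuous $\Phi$ at all continuity points.

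With $y_n$ as above, $PU=qU$ reads
$$q\Phi_n(t)=\mathbb E\,\Phi_n\big(tF(T(y_n,\xi))/F(y_n)\big).$$
The argument on the right is at most $t$ and tends to $qt$ in probability. Hence $\Phi(qt)=q\Phi(t)$.

Also, $U(x)=\mathbb E\Phi_n(N_n^x)$ for $x\le x_*$. By Lemma 3.10(ii) and Fubini's theorem, for a.e. $x\le x_*$ the variable $N^x$ a.s. avoids the countably many discontinuities of $\Phi$. For such $x$, uniform integrability gives $U(x)=\mathbb E\Phi(N^x)$. In particular, $\Phi\neq0$, so $\Phi\in\mathcal P$. By continuity, $U=U_\Phi$ on $(-\infty,x_*]$, and by Lemma 3.6(ii) on $\mathbb R$.

*Step 3: each ray of $\mathcal K(b)$ comes from exactly one admissible drift.* Uniqueness follows from (2.1). For existence, let $\rho\in\mathcal K(b)$ have primitive $U$, and define
$$\tilde w=\frac{2rU}{\sigma^2\rho},\qquad\tilde\psi(x)=\exp\int_0^x\tilde w,\qquad\tilde s'=\frac{2\tilde\psi}{\sigma^2\rho}=s'\,\frac{\tilde\psi f}{\psi\rho}.$$
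By (3.3), $\rho/f$ is $C^1$, and hence so is $\tilde s'$. Put $\tilde\mu=-\frac12\sigma^2\tilde s''/\tilde s'$, which is continuous. Then $\tilde m'=\rho/\tilde\psi$ and $\tilde\psi'=rU\tilde s'$. So $\tilde{\mathcal G}\tilde\psi=r\tilde\psi$ and $\tilde\psi\tilde m'=\rho$. It remains to check that the endpoints are inaccessible.

The ratios $\int_y^0\rho\big/\int_y^0f$, for $y<0$, are bounded away from zero and infinity, and $A(0)<\infty$ by (3.4). Lemma 3.1, applied to $\rho/f$ and to $f/\rho$, shows that $\rho\asymp f$ on $[0,\infty)$. Thus $\tilde w\asymp w$ there, and $\tilde\psi(\infty)=\infty$. Since $e^{-rt}\tilde\psi(\tilde X_t)$ is a positive local martingale up to explosion, $+\infty$ is inaccessible.

Near $-\infty$, we have $U\asymp F$ and $\ell\to\infty$. So $\int_{x-1}^x\rho/U=\log(U(x)/U(x-1))$ is bounded there. By the Cauchy–Schwarz inequality, $\int_{x-1}^xU/\rho$ is bounded away from zero. As $\sigma$ is bounded, $\tilde\psi(-\infty)=0$. For $y<z$ we have $\tilde s'(y)\ge\tilde\psi'(y)/(rU(z))$, and therefore
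$$\iint_{y<z<0}\tilde s'(y)\,\tilde m'(z)\,dy\,dz\ge\frac1r\int_{-\infty}^0\frac{\rho(z)}{U(z)}\,dz=\infty.$$
By Feller's test ([12], Theorem 5.5.29), $-\infty$ is inaccessible. ∎

## 4. Explicit results

In this section, $X$ denotes demand itself and takes values in $(0,\infty)$.

### 4.1. The case of a Cobb–Douglas operating profit

Let $\pi(x,c)$ be a positive multiple of $x^\alpha c^\theta$, with $\alpha>0$ and $\theta\in(0,1)$. Condition (3.2) holds with $A_0=1$, so Theorem 3.3 applies.

In this case the inversion is explicit, as in [14]. Since $-c\pi_{cc}=(1-\theta)\pi_c$, equations (2.2) and (2.3) give
$$\ell(x)=\frac{b(x)\,\big(\pi_c(x,b(x))-r\big)}{r(1-\theta)\,b'(x)},$$
and (2.1) gives the drift. For instance, suppose that $\sigma(x)$ is proportional to $x$ and $b(x)$ is proportional to $x^{\alpha/(1-\theta)}$. Then $\ell$ and $\mu$ are linear, so $X$ is a geometric Brownian motion.

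### 4.2. The case of a CES operating profit

Let $\pi(x,c)=(x^\eta+c^\eta)^{1/\eta}$, with $\eta<1$ and $\eta\neq0$. The elasticity of substitution is $1/(1-\eta)$. We have $\pi_c(x,c)=G(\log(x/c))$ and $-c\pi_{cc}(x,c)=g(\log(x/c))$, where $g=G'>0$ and
$$G(t)=(1+e^{\eta t})^{1/\eta-1},\qquad(\log g)'(t)=\frac{\eta+(1-\eta)e^{\eta t}}{1+e^{\eta t}}.\tag{4.1}$$

**Proposition 4.1.** *Let $0<\eta<1$ and $r>1$. Then the drift of every admissible diffusion is identified. The boundaries for two distinct rates larger than one determine both coefficients.*

*Proof.* By (4.1), $g$ is increasing, and $G$ increases from $1$ to $\infty$. So Assumption 2.1 and (3.2) hold, and Theorem 3.3 applies. ∎

This includes the profits with $\eta=1/n$ considered in [7]. For $\eta<0$, we first verify Assumption 3.5.

**Lemma 4.2.** *For a diffusion on $\mathbb R$ with constant volatility $\sigma$ and Lipschitz drift $\mu$, the function $\ell$ is Lipschitz and $1+\ell\asymp1+\mu^-$.*

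*Proof.* By (2.1), it suffices to prove this for $w>0$. Put $\zeta=2\mu/\sigma^2$ and $\lambda=2r/\sigma^2$, and let $K_1\ge1$ be a Lipschitz constant of $\zeta$. With $a=-(w+\zeta)$, we have $w'=\lambda+aw$. Let time run to the left, and denote time derivatives by dots. Then
$$\dot w=-(\lambda+aw),\qquad|\dot a+\dot w|\le K_1.$$

First, there is $\Sigma_0$ such that the inequalities
$$w\le\Sigma/4,\qquad a\ge3\Sigma/8\tag{4.2}$$
cannot both hold at any point if $\Sigma\ge\Sigma_0$. Indeed, $\dot a\ge-K_1$ while $a\ge0$. So after (4.2), $a\ge\Sigma/4$ for a time $\Sigma/(8K_1)$. During that time $\dot w\le-\lambda-\Sigma w/4$, so $w$ reaches zero within time $(4/\Sigma)\log(1+\Sigma^2/(16\lambda))$. For large $\Sigma$, this contradicts $w>0$.

Next, $aw\le\max\{8K_1,\Sigma_0^2\}$. Otherwise, start from values $a_0,w_0$ that violate this bound, and let $\Sigma=a_0+w_0\ge\Sigma_0$. As long as $w\ge\Sigma/4$ and $a\ge a_0$, we have $-\dot w\ge a_0w_0/4>2K_1$, and hence $\dot a\ge-\dot w/2$. So (4.2) holds at the first time at which $w\le\Sigma/4$. This is impossible.

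For the lower bound, $z=w'$ satisfies
$$z'=-w(z+\zeta')+z(z-\lambda)/w\qquad\text{a.e.}$$
Where $z\le-2K_1$, this gives $z'\ge w|z|/2+z^2/w\ge|z|^{3/2}$. Then $z$ would blow up at a finite distance to the left. So $w'>-2K_1$.

Thus $w'$ and $w(w+\zeta)$ are bounded, which gives $w\le\zeta^-+C$. Finally, the impossibility of (4.2) with $\Sigma=-\zeta$ gives $\zeta^-\le\max\{\Sigma_0,4w\}$. ∎

**Proposition 4.3.** *Let $\eta<0$ and $0<r<1$. Suppose that $Y=\log X$ solves $dY_t=\mu(Y_t)dt+\sigma dW_t$, with $\sigma>0$ constant and $\mu$ Lipschitz. The following are equivalent.*

1. *The drift is identified.*
2. $\displaystyle\int_0^1\frac{dx}{x\,(1+|\log(x/b(x))|^3)}=\infty$.
3. $\displaystyle\int_{-\infty}^0\frac{dy}{1+\mu^-(y)^3}=\infty$.

*If they fail, the admissible drifts with the same volatility and the same free-boundary are in bijection with the probability measures on a circle.*

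*Proof.* Passing to $Y$ preserves admissibility. By (4.1), $G$ is a distribution function, and $(\log g)'$ decreases from $1-\eta>0$ to $\eta<0$. So $g$ is unimodal with exponential tails, and Assumption 3.4 holds. Lemma 4.2 gives Assumption 3.5. Together with Lemma 3.7, it also gives the equivalence of (2) and (3). The rest follows from Theorems 3.9 and 3.11. ∎

In this setting, the drift is identified whenever $\mu$ is bounded below near $-\infty$, as for geometric Brownian motion. For $\mu(y)=-(1+y^2)^{\gamma/2}$, with $0\le\gamma\le1$, it is identified if and only if $\gamma\le1/3$. The competing drifts are continuous and nonexplosive. We do not claim that they are globally Lipschitz.

**Remark 4.4.** Within the CES family, every admissible drift is identified exactly when the Inada condition $\pi_c(x,0+)=\infty$ holds. Outside that family, the Inada condition is not enough. Take a nonidentified example from Proposition 4.3, and add the term
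$$\big[(\log(b(x)\wedge1)-\log c)^+\big]^2$$
to $\pi_c(x,c)$. The new profit satisfies Assumption 2.1 and all the conditions that [7] imposes on the profit. The added term vanishes at $(y,b(x))$ for $y\le x$, so (2.2) is unchanged. The same family of diffusions therefore still shares the free-boundary $b$.

## References

[1] Alfonsi, A. and Jourdain, B. (2009). Exact volatility calibration based on a Dupire-type call-put duality for perpetual American options. *NoDEA* **16** 523–554.

[2] Austin, D. G. (1966). A sample function property of martingales. *Ann. Math. Statist.* **37** 1396–1397.

[3] Bank, P. and El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. *Ann. Probab.* **32** 1030–1067.

[4] Borodin, A. N. and Salminen, P. (2002). *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed. Birkhäuser, Basel.

[5] de Bruijn, N. G. (1949). The asymptotically periodic behavior of the solutions of some linear functional equations. *Amer. J. Math.* **71** 313–330.

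[6] Ekström, E. and Hobson, D. (2011). Recovering a time-homogeneous stock price process from perpetual option prices. *Ann. Appl. Probab.* **21** 1102–1135.

[7] Ferrari, G. (2015). On an integral equation for the free-boundary of stochastic, irreversible investment problems. *Ann. Appl. Probab.* **25** 150–176.

[8] Ferrari, G. and Salminen, P. (2016). Irreversible investment under Lévy uncertainty: an equation for the optimal boundary. *Adv. in Appl. Probab.* **48** 298–314.

[9] Gupta, R. C. and Langford, E. S. (1984). On the determination of a distribution by its median residual life function: a functional equation. *J. Appl. Probab.* **21** 120–128.

[10] Hobson, D. and Klimmek, M. (2011). Constructing time-homogeneous generalised diffusions consistent with optimal stopping values. *Stochastics* **83** 477–503.

[11] Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.* **49** 214–224.

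[12] Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, New York.

[13] Klimmek, M. (2014). Parameter dependent optimal thresholds, indifference levels and inverse optimal stopping problems. *J. Appl. Probab.* **51** 492–511.

[14] Kotz, S. and Shanbhag, D. N. (1980). Some new approaches to probability distributions. *Adv. in Appl. Probab.* **12** 903–921.

[15] Kruse, T. and Strack, P. (2019). An inverse optimal stopping problem for diffusion processes. *Math. Oper. Res.* **44** 423–439.

[16] Lau, K.-S. and Rao, C. R. (1982). Integrated Cauchy functional equation and characterizations of the exponential law. *Sankhyā Ser. A* **44** 72–90.

[17] Newton, T. and Vega Coso, J. A. (2026). Exit-pair rigidity, neutral restart laws, and inverse reconstruction in one dimension. arXiv:2611.27853.

[18] Riedel, F. and Su, X. (2011). On irreversible investment. *Finance Stoch.* **15** 607–633.
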